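# Why Can't Taxes Beat Edge Removal? A Short Proof for Linear and Concave Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selfish routing from one source to one sink, where the cost to a user is its latency plus the taxes it pays. Cole, Dodis, and Roughgarden proved that if all latency functions are linear, then some optimal set of taxes does nothing but close edges. Their proof uses a chain of structural lemmas, a continuity theorem for equilibria, compactness, and the perturbation of a linear system. We establish the following.

- Their theorem follows from one elementary step: subtract from a given flow as large a multiple of an untaxed equilibrium as possible. The only outside fact we use is the classical existence and essential uniqueness of equilibria.
- The same proof covers all concave (continuous, nondecreasing) latency functions.
- Concavity is the exact condition: together with linear functions, any one non-concave latency function makes the theorem fail on a four-vertex network.

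# 1 Introduction

## Taxes and Edge Removal

In Wardrop's model of traffic [7], a continuum of users travels from a vertex $s$ to a vertex $t$ of a congested network, each user taking a cheapest path. A network manager can influence the outcome by taxing edges or by removing them. Suppose that taxes are never refunded, so that they count toward the users' cost. A prohibitive tax closes an edge, so taxation can do whatever removal can. The central structural theorem of Cole, Dodis, and Roughgarden [3, Theorem 5.1] is that, with linear latency functions, it can do no more. This paper gives a short proof of that theorem.

## Braess's Paradox and the Idea of the Proof

The idea is visible in the network of Braess [2], shown in Figure 1.

```
          v
        ↗ │ ↘
       s  │  t
        ↘ ↓ ↗
          w
```

*Figure 1: The Braess network. Its paths are $U=s\to v\to t$, $D=s\to w\to t$, and $Z=s\to v\to w\to t$.*

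Route one unit of traffic, with latency $x$ on $(s,v)$ and $(w,t)$, latency $1$ on $(v,t)$ and $(s,w)$, and latency $0$ on $(v,w)$. Without taxes, all traffic takes $Z$ and has cost $2$. With a tax of $1/4$ on $(v,w)$, half of the traffic takes $Z$, the rest splits evenly between $U$ and $D$, and the cost is $7/4$.

The taxed equilibrium is the average of the untaxed equilibrium and a second flow that avoids $(v,w)$. The untaxed equilibrium is slower than $7/4$ on every path. By linearity, the second flow must be faster than $7/4$ on every path, and it needs fewer edges.

This happens in general. Either the untaxed equilibrium of the current subgraph is already good enough, or subtracting it frees an edge for deletion.

## Our Results

Both results concern single-commodity networks with nonnegative, continuous, nondecreasing latency functions.

- If the latency functions are concave, and in particular if they are linear, then there is an optimal set of taxes that only closes edges (Theorem 3.1).
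- For a class of latency functions that contains the linear ones, this conclusion holds in every instance if and only if every function in the class is concave (Corollary 4.2).

The first result includes [3, Theorem 5.1] at full strength. The second settles, for such classes, the part of question (Q1) of [3] that asks when taxes can outperform edge removal. We do not revisit the other results of [3].

## Related Work

Edge removal in selfish routing was studied by Roughgarden [6]. The only proof of the linear theorem that we know in the literature is the original one [3]. It takes a counterexample with the fewest edges and shows that its equilibrium is unique and that taxes can be bounded. It then invokes a sensitivity theorem of Dafermos and Nagurney [5] and applies compactness twice, obtaining an optimal tax of least total size. Finally, it perturbs this tax in a nonsingular linear system.

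We keep two ideas from that proof: minimizing the number of edges, and reversing a harmful change to obtain a helpful one. The difference is that our minimization is over subgraphs satisfying a set of inequalities in which taxes do not appear. One explicit step, of finite length, preserves these inequalities. We therefore never need to know in advance that an optimal tax exists, or how equilibria vary with taxes. The step is modeled on the textbook proof of flow decomposition, with an equilibrium subtracted in place of a path.

The closest other work is that of Correa, Schulz, and Stier-Moses [4]. For one source, one sink, and linear latencies, they show that some flow minimizing the maximum latency gives equal latency to all of the paths it uses. Their argument also combines bounds on path latencies with a minimal support, and it concludes by taking a basic solution of a linear program. Equal latency on used paths is a weaker property than equilibrium in a subgraph, since an unused path of the subgraph may be shorter. Our inequalities constrain unused paths as well, and our argument needs no linear programming.

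## Organization

Section 2 fixes the model, and Section 3 contains the entire proof. Section 4, on which the proof does not depend, examines the hypotheses. Section 5 lists some remaining questions.

# 2 Preliminaries

## 2.1 The Model

An *instance* $(G,r,\ell)$ consists of a finite directed graph $G$, a traffic rate $r>0$, and a continuous, nondecreasing *latency function* $\ell_e:[0,\infty)\to[0,\infty)$ for each edge $e$. The graph has a source $s$, a sink $t\neq s$, and at least one $s$-$t$ path. Parallel edges and cycles are allowed. A latency function is *linear* if it has the form $ax+b$ with $a,b\ge 0$.

A *path* is a simple $s$-$t$ path. A *subgraph* is obtained by deleting edges so that at least one path remains.

A *flow* is a nonnegative vector $f=(f_e)$ whose net outflow is $r$ at $s$, is $-r$ at $t$, and is zero at every other vertex. The edges with $f_e>0$ always contain a path, since otherwise the set of vertices reachable from $s$ along them would have net outflow $r>0$ with no flow leaving it. The latency of a path $P$ is $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$.

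A *tax* is a nonnegative vector $\tau=(\tau_e)$. The *cost* of a path $P$ is $\ell_P(f)+\sum_{e\in P}\tau_e$.

## 2.2 Flows at Nash Equilibrium

A flow $f$ is a *Nash flow* for $(G,r,\ell+\tau)$ if it arises by distributing the $r$ units of traffic among paths that have minimum cost with respect to $f$. We use one classical fact. It holds for all latency functions, and it is needed even to define the cost of a tax.

**Proposition 2.1 ([1])** *For every instance and every tax, a Nash flow exists, and the minimum path cost is the same in all Nash flows.*

We write $c(G,r,\ell+\tau)$ for this minimum path cost, so the total cost to the users is $r\cdot c(G,r,\ell+\tau)$. For a subgraph $H$ without taxes, we abbreviate $c(H,r,\ell)$ to $c(H)$.

Following [3], a tax is *optimal* if it minimizes the total cost over all taxes. It is *$0/\infty$* if it has a Nash flow that uses only untaxed edges. A $0/\infty$ tax has path cost $c(H)$, where $H$ is the subgraph of untaxed edges.

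# 3 Why Does Edge Removal Suffice?

**Theorem 3.1** *Let $(G,r,\ell)$ be an instance with concave (for example, linear) latency functions. For every tax $\tau$ there is a subgraph $H$ with*
$$c(H)\le c(G,r,\ell+\tau).$$
*Moreover, the instance has an optimal tax that is $0/\infty$.*

*Proof:* Put $c=c(G,r,\ell+\tau)$. Call a subgraph $H$ *fast* if there is a flow $f$ in $H$ such that
$$\ell_P(f)\le c\qquad\text{for every path $P$ of $H$.}$$
The flow $f$ is not required to be an equilibrium.

*Step 1: A fast subgraph exists.* Let $f$ be a Nash flow for the tax $\tau$, and let $H$ consist of the edges with $f_e>0$. Give each edge of $G$ the length $\ell_e(f_e)+\tau_e$, and let $d(v)$ be the distance from $s$ to $v$. Each edge $(v,w)$ of $H$ lies on a shortest path, so its length is $d(w)-d(v)$. By telescoping, every path of $H$ has length $d(t)=c$. Taxes are nonnegative, so its latency is at most $c$.

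*Step 2: A fast subgraph $H$ with the fewest edges has $c(H)\le c$.* Let $f$ be a flow showing that $H$ is fast, and let $g$ be an untaxed Nash flow in $H$. If $c(H)>c$, then
$$\ell_P(f)\le c<\ell_P(g)\qquad\text{for every path $P$ of $H$.}$$
Latencies are nondecreasing, so some edge has $f_e<g_e$. We can therefore define
$$\lambda=\min_{e:\,g_e>0}\frac{f_e}{g_e}\in[0,1),\qquad h=\frac{f-\lambda g}{1-\lambda}.$$
The vector $h$ is nonnegative, has the same net outflows as $f$ and $g$, and vanishes on an edge $e^*$ that attains the minimum. It is thus a flow in $H-e^*$. Since $f=\lambda g+(1-\lambda)h$, concavity gives, for every path $P$ of $H$,
$$c\;\ge\;\ell_P(f)\;\ge\;\lambda\,\ell_P(g)+(1-\lambda)\,\ell_P(h)\;\ge\;\lambda c+(1-\lambda)\,\ell_P(h).$$
Hence $\ell_P(h)\le c$, and $H-e^*$ is fast. This contradicts the choice of $H$ and proves the first assertion.

*Step 3: An optimal $0/\infty$ tax exists.* Among the finitely many subgraphs, let $H^*$ minimize $c(H^*)$. Tax each edge outside $H^*$ by the amount $c(H^*)$, and leave the other edges untaxed. A path that leaves $H^*$ costs at least $c(H^*)$ in tax alone, so a Nash flow of $H^*$ remains a Nash flow in the taxed network. This tax is therefore $0/\infty$ and has path cost $c(H^*)$. By the first assertion, no tax does better. ∎

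# 4 Can the Hypotheses Be Weakened?

## 4.1 Non-Concave Latency Functions

Cole, Dodis, and Roughgarden used step-like latency functions to show that taxes can far outperform edge removal [3, Theorem 5.9]. We show that every failure of concavity gives taxes some advantage.

**Theorem 4.1** *Let $\phi$ be a latency function that is not concave. There is an instance $(G,r,\ell)$ on the network of Figure 1, in which each latency function is linear or equal to $\phi$, and a tax $\tau$ such that $c(G,r,\ell+\tau)<c(H)$ for every subgraph $H$.*

*Proof:* Concavity is a local property and $\phi$ is continuous at $0$, so $\phi$ fails to be concave on some interval $[a,2a]$ with $a>0$. Hence there are numbers $0<p<m<q\le 2p$ with
$$\phi(m)<\phi(p)+\beta(m-p),\qquad\text{where}\quad\beta=\frac{\phi(q)-\phi(p)}{q-p}\ge0 .$$
Set $r=2p$ and assign latency functions as follows.

- (A) The edges $(s,v)$ and $(w,t)$ have latency $\phi(x)$.
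- (B) The edges $(v,t)$ and $(s,w)$ have latency $\phi(q)+\beta x$.
- (C) The edge $(v,w)$ has the constant latency $\beta(r-q)$.

For $y\in[p,r]$, let $f^y$ send $r-y$ units on each of $U$ and $D$, and $2y-r$ units on $Z$. Under $f^y$, the paths $U$ and $D$ have latency
$$\psi(y)=\phi(y)+\phi(q)+\beta(r-y),$$
and $Z$ has latency $2\phi(y)+\beta(r-q)$. Put $K=2\phi(q)+\beta(r-q)$. By the choice of $\beta$ and $m$,
$$\psi(m)<\psi(p)=\psi(q)=K.$$

Place the tax $\phi(q)-\phi(m)+\beta(q-m)\ge0$ on $(v,w)$, and no tax elsewhere. Under $f^m$ all three paths then cost $\psi(m)$, so $c(G,r,\ell+\tau)=\psi(m)<K$.

It remains to show that $c(H)\ge K$ for every subgraph $H$. We distinguish cases by the paths that $H$ contains, and use $r\ge q$ throughout.

- If $H$ contains all three paths, then $f^q$ is a Nash flow, with path cost $K$.
- If $H$ contains exactly $U$ and $D$, then $f^p$ is a Nash flow, with path cost $K$.
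- If $H$ contains $Z$ and exactly one other path, send $q$ units on $Z$ and $r-q$ on the other. Both have latency $\phi(r)+\phi(q)+\beta(r-q)$, so this is a Nash flow with path cost at least $K$.
- If $H$ contains only one path, its latency is $\phi(r)+\phi(q)+\beta r$ or $2\phi(r)+\beta(r-q)$. Both are at least $K$. ∎

Theorems 3.1 and 4.1 combine to give a characterization.

**Corollary 4.2** *Let $\mathcal L$ be a class of latency functions that contains all linear ones. Every instance with latency functions in $\mathcal L$ has an optimal $0/\infty$ tax if and only if every function in $\mathcal L$ is concave.*

## 4.2 Several Sources

Step 1 measures all distances from one source. The following elementary example shows that the theorem itself fails with two sources.

**Remark 4.3** Take the linear instance of Section 1, and add a second commodity that must send half a unit of traffic from $v$ to $w$. Any subgraph that serves both commodities retains the edge $(v,w)$.

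If such a subgraph contains $Z$, then routing the first commodity entirely on $Z$ is an equilibrium with total cost $2$. If it does not, then only one of $U$ and $D$ remains, and the total cost is again $2$. With a tax of $1/2$ on $(v,w)$, however, the first commodity splits evenly between $U$ and $D$, and the total cost is $3/2+1/4=7/4$.

# 5 Directions for Further Research

We have determined when taxes can outperform edge removal for single-commodity networks and classes of latency functions that include the linear ones. Our arguments leave the following questions unanswered.

- (Q1) For polynomial latency functions of a given degree with nonnegative coefficients, what is the exact largest ratio between the cost of the best subgraph and the cost of the best taxes?
- (Q2) What is this ratio for multicommodity networks with linear latency functions? Remark 4.3 shows that it exceeds $1$.
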